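# An Analysis of the Worst-Case Gaps Between Linear Time Series Forecasting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Popular linear forecasters fall into three model classes: plain linear regression, regression whose weight rows sum to one (NLinear), and the latter with its bias scaled by the standard deviation of the context (RLinear). These classes differ by a single feature and have been regarded as nearly interchangeable. We determine how far apart their optimal mean-squared errors can be on a stationary series of unit variance. For every horizon $T$, each non-trivial worst-case gap converges, as the context grows, to the same constant $\kappa_T$. Here $\kappa_1=1$, $\kappa_2=2/3$, and $\kappa_T>0.474$ for all $T$. The gap occurs in both directions: instance normalisation can lose $\kappa_T$ against least squares, and it can gain $\kappa_T$. We also find the sharp order of the loss when the context length is not chosen adversarially.

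## 1 Introduction

Forecasts of energy demand, traffic and weather are often made by mapping the last $L$ values of a series to the next $T$. A single linear layer is a strong baseline for this task (Zeng et al., 2023). It is commonly wrapped in a normalisation that removes the level and scale of each context and restores them afterwards.

**Normalised linear models.** Toner and Darlow (2024) showed that the main linear architectures reduce to three model classes. They describe the normalised classes as weakly constrained linear regression, and they often observe very similar errors. A natural strengthening of their result would bound the difference in error. Since the classes differ by one feature out of about $L$, one might hope for a bound of order $T/L$ on stationary data. We show that no uniform bound tending to zero exists, and we find the best one that does.

**Outline and Contributions.** We compare the best forecaster in each class, so optimisation, sample size and distribution shift play no role. Our contributions are:

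1. An upper bound of $\kappa_T(1+O(T/L))$ on the gap between any two classes.
2. Gaussian ARMA series, with a noise floor independent of $L$, on which least squares is almost perfect and every normalised model has error at least about $\kappa_T$. For $T=1$ we find the exact worst case at every $L$.
3. Series on which RLinear beats every affine forecaster by about $\kappa_T$. For $T=1$, RLinear is almost perfect while least squares barely improves on the mean.
4. A proof that the worst-case cost of normalisation, averaged over context lengths up to $\bar L$, has order $\sqrt{T/\bar L}$.

## 2 Related Work

Zeng et al. (2023) introduced **DLinear** and **NLinear**. Li et al. (2023) combined a linear layer with reversible instance normalisation (Kim et al., 2022) to obtain **RLinear**. Xu et al. (2023) proposed the frequency-domain model **FITS**.

Toner and Darlow (2024) characterised the functions these models express, and we recall their classes in Section 3.1. They compare the classes experimentally. Berthelier et al. (2026) show by ablation that instance normalisation can hurt on data with little distribution shift. Neither work bounds the gaps.

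The closest mathematical work is the solution of Steklov's problem by Aptekarev, Denisov and Tulyakov (2016). For $T=1$, the gap between NLinear and least squares is the squared value at $1$ of a monic orthogonal polynomial, divided by the Christoffel–Darboux kernel there. Read this way, their theorem points to a one-step gap bounded below by an unspecified constant. The case $q=1$ of our Lemma 8 is essentially one of their examples, and we borrow their use of truncated fractional powers in Appendix B.2. To our knowledge, the sharp constants and the separation in favour of RLinear are new.

Lachance, Saff and Varga (1979) solved a problem of Halász on polynomials with a prescribed zero, which we use in Section 3.3. Grenander (1957) studied minimax prediction of a fixed linear functional of the future; Moklyachuk (2024) surveys the discrete-time theory. Our $T\kappa_T$ is the largest value of that game over unit functionals of $T$ future values.

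## 3 Analysis of the Three Model Classes

### 3.1 Notation

- A *series* is a strictly stationary real process $(x_t)$ with mean $0$ and variance $1$.
- $X=(x_{-L},\dots,x_{-1})$ is the context, with mean $\mu(X)$ and standard deviation $\sigma(X)$.
- $Y=(x_0,\dots,x_{T-1})$ is the target.
- For random variables, $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|^2=\mathbb E[a^2]$.
- For $p(w)=\sum_k p_kw^k$, $\|p\|_r$ is the normalised $L^r$ norm on the unit circle, and $\Pi p=\sum_{k<T}p_kw^k$.
- $(p*x)_t=\sum_kp_kx_{t-k}$. Thus $\|(p*x)_t\|^2=\int|p|^2d\nu$, where $\nu$ is the spectral measure of $x$.

**Definition 1 (Model Classes and Risks).** The risk of a forecaster $f$ is $\frac1T\mathbb E|Y-f(X)|^2$. We write $R_{\rm Lin}$, $R_{\rm N}$ and $R_{\rm R}$ for the least risk over the respective classes

$$\text{Linear: } AX+b,\qquad \text{NLinear: } \tilde AX+b,\qquad \text{RLinear: } \tilde AX+b\,\sigma(X),$$

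where each row of $\tilde A$ sums to one.

By Toner and Darlow (2024), the first class also describes DLinear, and FITS when it has no low-pass filter and $L\ge T-2$. The third describes each of these with instance normalisation.

**Definition 2 (Gap Constant).**

$$\kappa_T=\max\Big\{\frac1T\sum_{h=0}^{T-1}\Big(\sum_{k=0}^hg_kg_{h-k}\Big)^2:\ g\in\mathbb R^T,\ \sum_kg_k^2=1\Big\}.$$

If we view $g$ as a polynomial, the objective is $\|\Pi g^2\|_2^2/T$.

**Theorem 3 (Worst-Case Gaps).** *Every series has $R_{\rm Lin}\le R_{\rm N}$ and $R_{\rm R}\le R_{\rm N}$. For each fixed $T$, the supremum over all series of each of*

$$R_{\rm N}-R_{\rm Lin},\qquad R_{\rm R}-R_{\rm Lin},\qquad R_{\rm N}-R_{\rm R},\qquad R_{\rm Lin}-R_{\rm R}$$

*tends to $\kappa_T$ as $L\to\infty$.*

### 3.2 NLinear

We first express the other two classes as NLinear with one added feature. Let $\mathcal D$ be the span of the differences between context values.

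**Lemma 4 (One Added Feature).** *Each optimal risk equals*

$$\frac1T\sum_{h<T}\operatorname{dist}(x_h-x_{-1},V)^2,$$

*where $V=\mathcal D$ for NLinear, $V=\mathcal D+\mathbb Rx_{-1}$ for Linear, and $V=\mathcal D+\mathbb R\sigma(X)$ for RLinear. For Gaussian series, $R_{\rm R}=R_{\rm N}$.*

*Proof.* The combinations of the context whose weights sum to one form the set $x_{-1}+\mathcal D$. A constant bias is orthogonal to every $x_t$, so it does not help. For a Gaussian series, $x$ and $-x$ have the same law, so the even function $\sigma(X)$ is also orthogonal to every $x_t$. ∎

If the added feature enlarges $\mathcal D$, let $\phi\in V$ be a unit vector orthogonal to $\mathcal D$. The reduction in risk is then

$$\frac1T\sum_{h<T}\langle\phi,x_h-x_{-1}\rangle^2.\tag{1}$$

We also use *residual filters*. The error of a bias-free linear forecast of $x_h$ is $(P*x)_h$, where $P(w)=1-\sum_{k=1}^La_kw^{h+k}$. The NLinear constraint is $P(1)=0$.

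> Linear adds the level of the context to NLinear. RLinear adds its scale.

### 3.3 The Value of One Feature

**Lemma 5 (Properties of $\kappa_T$).**

*(a) Every real polynomial $F$ satisfies $\|\Pi F\|_2^2\le T\kappa_T\|F\|_1^2$.*

*(b) Some maximiser $g$ in Definition 2 has no zeros in the open unit disc.*

*(c) $\kappa_1=1$, $\kappa_2=2/3$, and $0.474<\kappa_T\le1$ for all $T$.*

The proof is in Appendix B.1. We also need the following result of Lachance, Saff and Varga (1979). Among polynomials $E$ of degree at most $n$ with $E(0)=1$ and $E(1)=0$,

$$\min\|E\|_\infty^2=\alpha_n:=\sec^{2n+2}\Big(\frac{\pi}{2n+2}\Big)=1+\frac{\pi^2}{4n}+O(n^{-2}).\tag{2}$$

Let $E_n$ be a minimiser. Taking real parts of its coefficients, we may assume it is real.

**Theorem 6 (Upper Bound).** *Write $L=nT+m$ with integers $n\ge1$ and $m\ge0$. Every series satisfies*

$$R_{\rm N}-\min(R_{\rm Lin},R_{\rm R})\le\kappa_T\,\alpha_n\,\frac{m+T}{m+1}.$$

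*For $L\ge2T$, the choice $n=\lfloor L/(2T)\rfloor$ gives the bound $\kappa_T(1+O(T/L))$.*

*Proof.* We bound (1). Since $\phi\perp\mathcal D$, the value $\langle\phi,x_t\rangle$ is the same for all $-L\le t\le-1$. Let $y=E_n(w^T)*x$, so that $\|y_t\|^2\le\alpha_n$. From $E_n(0)=1$ and $E_n(1)=0$ we get

$$\langle\phi,y_t\rangle=0\quad(-m\le t\le-1),\qquad \langle\phi,y_h\rangle=\langle\phi,x_h-x_{-1}\rangle\quad(0\le h<T).$$

The variable $\phi$ is a function of the context. Let $\phi_i$ be the same function of the context $i$ steps later, and set

$$F(w)=\frac1{m+1}\,\mathbb E\Big[\Big(\sum_{i=0}^m\phi_iw^{-i}\Big)\Big(\sum_{j=0}^{m+T-1}y_jw^j\Big)\Big].$$

By stationarity, the coefficient of $w^t$ is $\langle\phi,y_t\rangle/(m+1)$ times the number of pairs with $j-i=t$. Hence $F$ is a polynomial, and (1) equals $\|\Pi F\|_2^2/T$. Cauchy–Schwarz and Parseval give

$$\|F\|_1^2\le\frac{(m+1)(m+T)\alpha_n}{(m+1)^2}.$$

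Lemma 5(a) completes the proof. ∎

### 3.4 Linear

We now build series on which the level of the context has this full value.

**Lemma 7 (Test Signals).** *Let $\zeta_0=1,\zeta_1,\dots,\zeta_L$ be distinct points of the unit circle, closed under conjugation. Suppose that $s(t)=\sum_jc_j\zeta_j^{-t}$ is real, is not identically zero, and vanishes for $-L\le t\le-1$. Put $Z=\sum_{j\ge1}|c_j|$. The Gaussian series with spectral measure $\nu=Z^{-1}\sum_{j\ge1}|c_j|\delta_{\zeta_j}$ satisfies*

$$R_{\rm Lin}=0,\qquad R_{\rm R}=R_{\rm N}\ge\frac1{TZ^2}\sum_{h<T}s(h)^2.$$

*Proof.* Let $\Phi(w)=\prod_{j\ge1}(1-w/\zeta_j)$. Let $P_h$ be $\Phi$ times the degree-$h$ Taylor polynomial of $1/\Phi$. Then $P_h=1+O(w^{h+1})$ has degree at most $L+h$, so it is a residual filter for $x_h$. It vanishes on the support of $\nu$, giving $R_{\rm Lin}=0$.

Any residual filter $P$ for $x_h$ satisfies

$$\sum_{j=0}^Lc_j\zeta_j^{-h}P(\zeta_j)=s(h)-\sum_{k=1}^La_ks(-k)=s(h).$$

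For NLinear the term $j=0$ vanishes. Cauchy–Schwarz then gives $s(h)^2\le Z^2\int|P|^2d\nu$. ∎

**Lemma 8 (A Family of Test Signals).** *Let $q$ be a real polynomial with no zeros in the closed unit disc and with $2\deg q+T\le L+1$. Then Lemma 7 applies to the zeros of*

$$Q(w)=q(w)^2-w^{L+1}q(1/w)^2,$$

*and it gives a series with $R_{\rm Lin}=0$ and*

$$R_{\rm R}=R_{\rm N}\ge\frac{\|\Pi q^{-2}\|_2^2}{T\,\|1/q\|_2^4}.$$

*Proof.* We have $Q=q^2(1-B)$, where $B(w)=w^{L+1}q(1/w)^2/q(w)^2$. This is a Blaschke product of degree $L+1$ that vanishes to order at least $T$ at $0$. So $Q$ has $L+1$ simple zeros $\zeta_j$ on the circle, including $1$, and $\zeta_jB'(\zeta_j)>0$ at each. Partial fractions give

$$\frac1{Q(w)}=\sum_j\frac{c_j}{1-w/\zeta_j},\qquad c_j=\frac1{q(\zeta_j)^2\,\zeta_jB'(\zeta_j)}.$$

The corresponding signal $s$ is real because $Q$ is. Expanding at infinity, where $1/Q=O(w^{-L-1})$, shows that $s(-1)=\dots=s(-L)=0$. Expanding at zero shows that $s(0),\dots,s(T-1)$ are the first coefficients of $q^{-2}$.

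It remains to show that $\sum_{j\ge0}|c_j|=\|1/q\|_2^2$, which bounds $Z$. This is an instance of Szegő quadrature (see Simon, 2005), and we verify it directly. Consider

$$\frac{q(w)}{w\,q(1/w)\,Q(w)}=\frac1{w\,q(w)\,q(1/w)}+\frac{w^Lq(1/w)}{q(w)Q(w)}.$$

The last term is analytic in the open disc. So the integral over a circle of radius just below $1$ is $2\pi i\|1/q\|_2^2$. The left side is analytic for $|w|>1$ and is $O(w^{-2})$ at infinity, so the integral over a circle of radius above $1$ is zero. The residue at $\zeta_j$ is $-|c_j|$, and the identity follows. ∎

These series are sums of sinusoids. The next theorem shows that the gap does not rely on this degeneracy.

**Theorem 9 (Linear Beats Normalisation).**

*(a) Fix $T$ and $\theta>0$. There is $\delta>0$ such that, for all large $L$, some Gaussian ARMA series with spectral density at least $\delta$ has*

$$R_{\rm Lin}\le\theta,\qquad R_{\rm R}=R_{\rm N}\ge\kappa_T-\theta.$$

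*(b) For $T=1$ and every $L$, some Gaussian series has $R_{\rm Lin}=0$ and $R_{\rm R}=R_{\rm N}=\alpha_L$. This attains the bound of Theorem 6 with $n=L$ and $m=0$.*

The proof is in Appendix B.2. Since $\alpha_L>1$, every normalised model in (b) is worse than forecasting zero.

> The row-sum constraint can turn a perfect forecast into one with error $\kappa_T-o(1)$, however long the context.

### 3.5 RLinear

The feature $\sigma(X)$ is a fixed, even function of the context. Nevertheless, asymptotically it can be worth as much as Theorem 6 allows any feature to be.

**Theorem 10 (Normalisation Beats Linear).** *Fix $T$ and $\theta>0$. For all large $L$, some bounded ergodic series has*

$$R_{\rm Lin}-R_{\rm R}\ge\kappa_T-\theta.$$

*This remains true if Linear is given an arbitrarily long context.*

The construction is in Appendix A. It stores the sign of an upcoming pulse in the energy of the context, where $\sigma(X)$ can detect it and no affine function can.

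*Proof of Theorem 3.* Lemma 4 gives the two inequalities. With them, Theorem 6 bounds all four differences. Theorem 9(a) gives the lower bound for the first two. Theorem 10 gives it for the last two, since $R_{\rm N}\ge R_{\rm Lin}$. ∎

> For long contexts, instance normalisation can gain exactly as much as it can lose.

## 4 Discussion

Table 1 collects the results.

| Excess risk of | over Linear | over NLinear | over RLinear |
|---|---|---|---|
| Linear, DLinear, FITS | – | $0$ | $\kappa_T$ |
| NLinear | $\kappa_T$ | – | $\kappa_T$ |
| RLinear, DLinear+IN, FITS+IN | $\kappa_T$ | $0$ | – |

*Table 1: Worst-case excess risk over unit-variance stationary series as $L\to\infty$. IN denotes instance normalisation.*

**Interpretation.** The exact equivalences of Toner and Darlow (2024) hold within each row of the table. Their approximate equivalence between rows requires assumptions on the data beyond stationarity. Gaussianity and a noise floor do not suffice to make the row-sum constraint harmless.

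### 4.1 Typical Context Lengths

Our series depend on $L$, so it is natural to ask how many context lengths can be bad for one series. Let $\Gamma(L)=R_{\rm N}-R_{\rm Lin}$ at context length $L$.

**Theorem 11 (Average Cost of Normalisation).** *There is an absolute constant $C$ such that, for all $\bar L\ge T$, every series satisfies*

$$\frac1{\bar L}\sum_{L=1}^{\bar L}\Gamma(L)\le C\sqrt{T/\bar L}.$$

*Conversely, some Gaussian series has $\Gamma(L)\ge\frac1{96}\sqrt{T/\bar L}$ for every $L\le\bar L$. Both statements also hold for $R_{\rm R}-R_{\rm Lin}$.*

The proof is in Appendix B.3. Normalisation is therefore cheap at most context lengths, although the rate is the square root of the one suggested by counting features.

## 5 Examples

Toner and Darlow (2024) use $L=720$ and $T\in\{96,192,336,720\}$. On ETTm1 and Traffic, their closed-form solutions with and without normalisation differ by at most $0.002$. The following series have $R_{\rm Lin}=0$ at the same sizes.

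**Horizons below $L$.** Apply Lemma 8 with $q(w)=1-rw$ and $r^2=e^{-3/T}$. Since $(1-r^2)^2\ge9r^2/T^2$,

$$R_{\rm R}=R_{\rm N}\ge\frac{(1-r^2)^2}{T}\sum_{k=1}^Tk^2r^{2k-2}\ge\frac1T\sum_{k=1}^T\chi(k/T),\qquad\chi(t)=9t^2e^{-3t}.$$

On $[0,1]$, the function $\chi$ has integral $(2-17e^{-3})/3>0.384$ and total decrease $\chi(2/3)-\chi(1)<0.1$. So the risk is at least $0.384-0.1/T$. This exceeds **0.38** for $T=96,192,336$.

**Horizon equal to $L$.** Let $p=L-1$ and $s(t)=\max\{0,\sin(\pi(t+1)/p)\}$, which vanishes on the context. Writing $s=\frac12\sin+\frac12|\sin|$ shows that it uses $p+2=L+1$ frequencies.

The sequence $|\sin(\pi t/p)|$ has mean at most $2/\pi$. Its other Fourier coefficients are negative, being sums of those of the function $|\sin|$. They cancel the mean at $t=0$, so $Z\le\frac12+\frac1\pi$. For $T=L=720$, Lemma 7 gives a risk of at least $p/(2TZ^2)$, which exceeds **0.74**. This series is a zero-mean seasonal pattern of period $719$ plus one sinusoid.

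## 6 Conclusion

The three classes of linear forecaster differ only in whether they use the level of the context, its scale, or neither. On stationary data, either feature can account for a fraction $\kappa_T>0.474$ of the variance, and asymptotically for no more. The similarity seen on benchmarks therefore depends on the data as well as on the model classes. Appendix C discusses limitations.

## A RLinear

This appendix proves Theorem 10. Implied constants depend only on $T$, and $L$ is large.

> **Proof Structure.** Lemma 12 identifies a variable $\psi_0$ that would reduce the risk on a moving average $z$ by $\kappa_T$. We then perturb $z$ slightly to obtain $x$. Small *marks* write $\psi$ into the fluctuations of $\sigma(X)$. RLinear has no constant bias with which to subtract the baseline of $\sigma(X)$, so we add a faint *ramp* whose slope supplies that constant. Lemma 13 shows that RLinear can then recover $\psi$.

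Let $g$ be the maximiser from Lemma 5(b). Put $f_h=(g^2)_h$ and $e_h=\sum_{k\le h}g_k^2$, so that $\sum_{h<T}f_h^2=T\kappa_T$. Define

$$\gamma_k=\begin{cases}g_{-k},&-T<k\le0,\\ g_0,&0<k\le T,\\0,&\text{otherwise.}\end{cases}$$

For a sequence $\varepsilon$, let $z=g*\varepsilon$ and $\psi_t=\sum_k\gamma_k\varepsilon_{t-k}$.

**Lemma 12.** *There are finitely many reals $a_{h,i}$, with $i\ge1$ and depending only on $g$ and $\theta$, such that for every orthonormal sequence $\varepsilon$ and every $0\le h<T$,*

$$\Big\|z_h-f_h\psi_0-\sum_ia_{h,i}z_{-i}\Big\|^2\le e_h-f_h^2+\theta/2.$$

*Proof.* The part of $z_h-f_h\psi_0$ involving $\varepsilon_0,\varepsilon_1,\dots$ is

$$\sum_{k=0}^hg_{h-k}\varepsilon_k-f_h\sum_{k=0}^{T-1}g_k\varepsilon_k.$$

Its squared norm is $e_h-2f_h^2+f_h^2$. The remainder is a finite combination of $\varepsilon_{-1},\varepsilon_{-2},\dots$. Since $g$ is outer, its polynomial multiples are dense in $H^2$ by Beurling's theorem (Duren, 1970). So finite combinations of $z_{-1},z_{-2},\dots$ approximate the remainder arbitrarily well. ∎

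### A.1 The Construction

Set

$$n=\lceil L^{1/25}\rceil,\quad\ell=\lceil L^{4/5}\rceil,\quad M=L^2,\quad N=(M+1)L,\quad\Lambda=N(1+L^2).$$

We describe one cycle $0\le t<\Lambda$. The full sequences concatenate independent copies of it. Draw independent uniform signs $s_0,\dots,s_M$.

**Pulses.** Let $\varepsilon_{jL}=s_j$ for $1\le j\le M$, and let $\varepsilon_t=0$ otherwise. This determines $z$ and $\psi$.

**Marks.** Let $m_0=0$ and $m_j=(1-1/n)m_{j-1}+s_j$. Then $|m_j|\le n$ and $\mathbb Em_j^2\le n$. So $d_j=m_j-m_{j-1}$ satisfies

$$|d_j|\le2,\qquad\mathbb E(d_j-s_j)^2\le1/n.\tag{3}$$

The increments $\Delta_k=\gamma_{k+1}-\gamma_k$ satisfy $|\Delta_k|\le2$ and vanish outside $J=\{-T,\dots,-1\}\cup\{T\}$. Define

$$u_{jL+k}=\frac{s_0}{n}\sqrt{2n+m_j\Delta_k}\qquad(1\le j\le M,\ k\in J),$$

with $u_t=0$ otherwise, and let $y=z+u$. Pulses and marks have disjoint supports, so

$$y_{jL+k}^2=p_k+n^{-2}m_j\Delta_k\qquad(|k|\le T).\tag{4}$$

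Here $p_k=g_k^2$ for $0\le k<T$ and $p_k=2/n$ for $k\in J$. Put $S=\sum_kp_k=1+2(T+1)/n$.

**Ramp.** Let $v$ start at $0$, rise with slope $L^{-5}$ on $[0,N]$, and return to $0$ with slope $-L^{-7}$ on $[N,\Lambda]$. Then $|v_t|\le2L^{-2}$.

**The sequence.** Set

$$x=K*y+v,\qquad K(w)=\Big(1-\frac{w+\dots+w^\ell}{\ell}\Big)^{25}.$$

The filter $K$ removes the low frequencies that would hide the ramp. It has $K_0=1$, all other coefficients $O(1/\ell)$, and degree $25\ell<L-T$. Any window of length $L$ contains $O(1)$ non-zero entries of $y$, each of them bounded. Hence

$$|(K*y)_t-y_t|=O(1/\ell).\tag{5}$$

Within a cycle, $y$ and $K*y$ vanish outside $(0,N)$.

### A.2 Recovering the Hidden Variable

Let $\lambda=\lfloor L/27\rfloor$ and

$$W(w)=L^5\,w(1-w)\Big(\frac{1+w+\dots+w^{\lambda-1}}{\lambda}\Big)^{26}.$$

Then $(W*x)_t$ is a combination of $x_{t-L},\dots,x_{t-1}$ whose weights sum to zero. Also, $(W*v)_t$ is $L^5$ times a weighted average of the slopes of $v$ in that window.

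We can write $K=(1-w)^{25}\tilde K^{25}$, where $\tilde K$ has $\ell$ coefficients, all in $[0,1]$. Therefore

$$WK=L^5\,w\Big(\frac{1-w^\lambda}{\lambda}\Big)^{26}\tilde K^{25}.$$

The absolute values of its coefficients sum to at most $L^5(2/\lambda)^{26}\ell^{25}=O(1/L)$. It follows that

$$(W*x)_t=(W*v)_t+O(1/L).\tag{6}$$

Let $\sigma_t=\sigma(x_{t-L},\dots,x_{t-1})$ and define

$$\xi_t=2n^2\sqrt S\,\Big(\sqrt L\,\sigma_t-\sqrt S\,(W*x)_t\Big).$$

**Lemma 13.** *Both $\frac1M\sum_{t=0}^{\Lambda-1}\mathbb E(x_t-z_t)^2$ and $\frac1M\sum_{t=0}^{\Lambda-1}\mathbb E(\xi_t-\psi_t)^2$ are $O(L^{-1/25})$.*

*Proof.* Write $x-z=u+(K*y-y)+v$. The three terms contribute $O(1/n)$, $O(L/\ell^2)$ and $O(\Lambda L^{-4}/M)=O(1/L)$ respectively. This proves the first claim. For the second, we split the cycle into three sets of times.

*Case 1: $t=jL+k$ with $2\le j\le M$ and $-T\le k<L-T$.* The window contains the entries of block $j$ with offset below $k$, and those of block $j-1$ with offset at least $k$. Since $\sum_{i<k}\Delta_i=\gamma_k=-\sum_{i\ge k}\Delta_i$, equation (4) gives

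$$\sum_{i=t-L}^{t-1}y_i^2=S+n^{-2}d_j\gamma_k.$$

By (5), on this window $x$ equals $y$ plus a constant plus an error that is $O(1/\ell)$ in each entry. The constant does not affect $\sigma_t$, and $\sum|y_i|=O(1)$ over the window. So

$$L\sigma_t^2=\sum_{i=t-L}^{t-1}y_i^2+O\Big(\frac1\ell+\frac L{\ell^2}+\frac1L\Big)=S+n^{-2}d_j\gamma_k+O(L^{-3/5}).$$

The window lies in $[0,N]$, so (6) gives $(W*x)_t=1+O(1/L)$. Expanding the square root about $S$ yields

$$\xi_t=d_j\gamma_k+O(n^{-2}\gamma_k^2)+O(n^2L^{-3/5}).$$

Here $\psi_t=s_j\gamma_k$. By (3), the sum of $\mathbb E(\xi_t-\psi_t)^2$ over $k$ is $O(1/n+n^4L^{-1/5})$ for each $j$.

*Case 2: $N+L\le t<\Lambda$.* On this window $x=v$ has slope $-L^{-7}$, and $\psi_t=0$. Thus $\xi_t=O(n^2L^{-2})$. There are $O(L^5)$ such times, and they contribute $O(n^4L)$ in total.

*Case 3: the remaining $O(L)$ times.* Each of $\sqrt L\sigma_t$, $(W*x)_t$ and $\psi_t$ is $O(1)$. These times also contribute $O(n^4L)$.

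After division by $M=L^2$, the total is $O(1/n+n^4L^{-1/5})=O(L^{-1/25})$. ∎

### A.3 Proof of Theorem 10

Shift all the sequences by a common independent uniform $\tau\in\{0,\dots,\Lambda-1\}$, and multiply them by $\sqrt{\Lambda/M}$. We keep the same names. A uniformly shifted concatenation of i.i.d. cycles is stationary and ergodic, and $x$ is bounded.

The sequence $\varepsilon$ is now orthonormal with mean zero. By homogeneity, $\xi_0$ is still the same function of the context. Lemma 13 says that $\|x_t-z_t\|\to0$ and $\|\xi_0-\psi_0\|\to0$ as $L\to\infty$.

**RLinear.** Forecast $x_h$ by

$$\sum_ia_{h,i}x_{-i}+\Big(1-\sum_ia_{h,i}\Big)\mu(X)+f_h\xi_0.$$

The linear weights sum to one and the remaining term is a multiple of $\sigma(X)$. So this is an RLinear forecaster. The $a_{h,i}$ do not depend on $L$, and $\|\mu(X)\|\le\|x_0-z_0\|+\sqrt{T/L}\to0$. Lemma 12 therefore gives

$$R_{\rm R}\le\frac1T\sum_{h<T}e_h-\kappa_T+\frac\theta2+o(1).$$

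**Linear.** We have $x=(Kg)*\varepsilon+K*u+v$. Every $\varepsilon_t$ is orthogonal to every entry of $u$, because of the independent signs $s_0$. It is also orthogonal to every entry of $v$, because $v$ is a function of $\tau$ and $\mathbb E[\varepsilon_t\mid\tau]=0$.

Hence $\varepsilon_0,\dots,\varepsilon_h$ are orthogonal to the constants and to all $x_t$ with $t<0$. By Bessel's inequality, any affine forecast of $x_h$ from the past has mean-squared error at least

$$\sum_{k=0}^h\langle x_h,\varepsilon_k\rangle^2=\sum_{k=0}^h(Kg)_k^2=e_h+o(1).$$

Subtracting gives $R_{\rm Lin}-R_{\rm R}\ge\kappa_T-\theta/2-o(1)$. Finally, centre $x$ and scale it to unit variance. Centring changes neither optimal risk, and the scaling factor tends to one. ∎

## B Further Proofs

### B.1 Proof of Lemma 5

We use inner–outer factorisation (Duren, 1970). If $I$ is inner and $G$ is bounded and analytic, then

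$$\|\Pi(IG)\|_2=\|\Pi(I\,\Pi G)\|_2\le\|\Pi G\|_2.\tag{7}$$

This is the classical energy-delay property of minimum-phase filters.

**(a)** Write $F=IG^2$ with $I$ inner, $G$ outer and $G(0)>0$. The coefficients of $G$ are real, since $|F|$ is symmetric under conjugation. By (7) and Definition 2,

$$\|\Pi F\|_2^2\le\|\Pi((\Pi G)^2)\|_2^2\le T\kappa_T\|G\|_2^4=T\kappa_T\|F\|_1^2.$$

**(b)** Replace a maximiser by its outer factor. This is a real polynomial with the same norm and no larger degree. By (7), the objective does not decrease.

**(c)** Cauchy–Schwarz gives $\kappa_T\le1$, with equality for $T=1$. For $T=2$ the objective is $(4g_0^2-3g_0^4)/2$, whose maximum is $2/3$.

For the lower bound, let $G(t)=1-t^2$ on $[0,1]$ and $G=0$ elsewhere. For $a\in[0,1]$, consider the polynomial

$$F(w)=\frac1T\int_0^1\Big(\sum_{i\ge0}G\big(\tfrac{i+u}T\big)w^i\Big)\Big(\sum_{j\ge0}G\big(\tfrac{j+a-u}T\big)w^j\Big)du.$$

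Cauchy–Schwarz gives $\|F\|_1\le\int G^2=8/15$. The coefficient $F_h$ is the self-convolution of $G$ evaluated at $(h+a)/T$. On $[0,1]$, that convolution equals $t-\frac23t^3+\frac1{30}t^5$. Applying (a) and averaging over $a$ gives

$$\kappa_T\ge\frac{225}{64}\int_0^1\Big(t-\frac{2t^3}3+\frac{t^5}{30}\Big)^2dt=0.47406\ldots\qquad∎$$

### B.2 Proof of Theorem 9

**(a)** We choose $q$ in Lemma 8 so that $1/q$ is close to a maximiser and the perfect forecaster has bounded weights. Constants may depend on $T$ and $\theta$, but not on $L$.

*Choosing $q$.* Take $g$ from Lemma 5(b). For $r<1$, the function $G_r(w)=g(rw)(1-rw)^{3/8}$ is analytic and zero-free near the closed disc. As $r\uparrow1$, dominated convergence gives $G_r(w)(1-w)^{-3/8}\to g$ in $H^2$.

Fix $r$ near $1$, and let $q_0$ be a Taylor polynomial of $1/G_r$ of high degree. Then $q_0$ has no zeros in the closed disc, and $G=(1-w)^{-3/8}/q_0$ satisfies

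$$\frac{\|\Pi G^2\|_2^2}{T\|G\|_2^4}>\kappa_T-\frac\theta2.$$

Write $(1-w)^{3/8}=1-\sum_{k\ge1}b_kw^k$. Here $b_k>0$, $\sum_kb_k=1$ and $b_k=O(k^{-11/8})$. Let $p$ be the truncation of this series at degree $d=\lfloor L/4\rfloor$. Then $\operatorname{Re}p>0$ on the closed disc, and on the circle

$$\operatorname{Re}p=\sum_{k\le d}b_k(1-\operatorname{Re}w^k)+\sum_{k>d}b_k\ge\tfrac12\operatorname{Re}\big[(1-w)^{3/8}\big]\ge\tfrac13|1-w|^{3/8}.$$

Put $q=q_0p$. Dominated convergence gives $1/q\to G$ in $H^2$. For large $L$, Lemma 8 thus yields a series with $R_{\rm N}\ge\kappa_T-\theta/2$.

*Bounding the weights.* On the circle,

$$|q|\le C\big(|1-w|^{3/8}+L^{-3/8}\big),\qquad|q'|\le CL^{5/8}.$$

Where $|1-w|\ge1/L$, we have $|Q|\le2|q|^2\le C|1-w|^{3/4}$. On the remaining arc,

$$|Q'|\le4|q||q'|+(L+1)|q|^2\le CL^{1/4}.$$

Since $Q(1)=0$, the same bound on $|Q|$ holds there too.

The polynomial $\Phi$ of Lemma 7 equals $Q/(q_0(0)^2(1-w))$. So $|\Phi|\le C|1-w|^{-1/4}$, and $\|\Phi\|_2\le C$. The first $T$ coefficients of $1/\Phi$ are those of $q_0(0)^2(1-w)q^{-2}$, which converge. Hence the residual filters of Lemma 7 satisfy $\|P_h\|_2\le C$.

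*Adding noise.* Replace $x$ by $\sqrt{1-\delta}\,x$ plus independent Gaussian white noise of variance $\delta$. Then $R_{\rm Lin}\le C^2\delta$ and $R_{\rm N}\ge(1-\delta)(\kappa_T-\theta/2)$. A small $\delta$, independent of $L$, makes both required inequalities strict.

Finally, multiply the autocovariance at lag $t$ by $\rho^{|t|}$, where $\rho<1$. Each spectral atom becomes a Poisson kernel, so the spectral density is rational and at least $\delta$. The context covariance is non-singular, so both risks are continuous at $\rho=1$. Taking $\rho$ near $1$ proves (a).

**(b)** The NLinear residual filters are exactly the real polynomials admitted in (2) with $n=L$. The integral $\int|P|^2d\nu$ is convex in $P$ and linear in $\nu$. The conjugation-symmetric probability measures form a compact convex set. By the minimax theorem, some such $\nu$ has $\min_P\int|P|^2d\nu=\alpha_L$.

This $\nu$ is supported on the zeros of $\alpha_L-|E_L|^2$. That function is a non-negative trigonometric polynomial of degree at most $L$, and it is positive at $1$. So it has at most $L$ distinct zeros. The product of $1-w/\zeta$ over the support of $\nu$ is then a residual filter with zero error. The Gaussian series with spectral measure $\nu$ proves (b). ∎

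### B.3 Proof of Theorem 11

By Lemma 4, it suffices to treat $\Gamma$.

**Upper bound.** Multiply a Linear residual filter for context length $L$ by $E_n(w^T)$. The result is an NLinear residual filter for context length $L+nT$. Hence $R_{\rm N}(L+nT)\le\alpha_nR_{\rm Lin}(L)$. Since $R_{\rm Lin}\le1$, for $L>nT$ we obtain

$$\Gamma(L)\le\alpha_n-1+R_{\rm Lin}(L-nT)-R_{\rm Lin}(L).$$

Repeating the last value shows that $\Gamma\le4$ always. Summing and telescoping gives

$$\sum_{L\le\bar L}\Gamma(L)\le5nT+\bar L(\alpha_n-1).$$

Now take $n=\lceil\sqrt{\bar L/T}\rceil$ and use (2).

**Lower bound.** Let $a=\frac12\sqrt{T/\bar L}$ and $\beta=(1+a)/(1-a)\le3$. Take the Gaussian series whose partial autocorrelations all equal $-a$. Its spectral measure is a Geronimus measure (Simon, 2005). By the Levinson recursion, its order-$k$ prediction error has variance $(1-a^2)^k$ and coefficient sum $(1+a)^k$.

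Given $k$ consecutive values, let $\rho$ be the element of their span that has inner product $1$ with each of them. Expanding $\rho$ in the orthogonal prediction errors gives

$$\|\rho\|^2=Z_k:=\sum_{i<k}\beta^i.$$

Since $\rho$ is orthogonal to the next prediction error, its inner product with the next value is $1-(1+a)^k$.

Interleave $T$ independent copies of this series into a sequence $u$, and put

$$x_t=(u_t+\dots+u_{t-T+1})/\sqrt T.$$

This is a Gaussian series. Its context involves $k_i\in\{k,k+1\}$ values from the copy at times $t\equiv i\pmod T$, where $1\le k=\lceil L/T\rceil\le2\bar L/T$. Let $\rho_i$ be the corresponding element for that copy.

Because $x_t-x_{t-1}=(u_t-u_{t-T})/\sqrt T$, the space $\mathcal D$ is spanned by the differences within each copy. So the component of $x_{-1}$ orthogonal to $\mathcal D$ is proportional to $\varphi=\sum_i\rho_i/Z_{k_i}$. Using $Z_{k+1}\le4Z_k$, we have

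$$\|\varphi\|^2\le\frac T{Z_k},\qquad\langle\varphi,x_{-1}-x_h\rangle=\sum_{i=0}^h\frac{(1+a)^{k_i}}{\sqrt T\,Z_{k_i}}\ge\frac{(h+1)(1+a)^k}{4\sqrt T\,Z_k}.$$

Substitute these into (1). Since $\sum_{h<T}(h+1)^2\ge T^3/3$, $Z_k\le\beta^k/(2a)$ and $ka^2\le\frac12$,

$$\Gamma(L)\ge\frac{(1+a)^{2k}}{48Z_k}\ge\frac{a(1-a^2)^k}{24}\ge\frac a{48}=\frac1{96}\sqrt{T/\bar L}.\qquad∎$$

## C Limitations and Future Work

Our results concern optimal population risks for one channel. As in the class descriptions of Toner and Darlow (2024), we set the numerical stabiliser in instance normalisation to zero. The series are worst-case constructions, and we do not claim that they resemble benchmark data.

Section 5 shows that normalisation can be costly at practical sizes. The reverse separation in Theorem 10 is only asymptotic, and it needs very long contexts and large weights. We do not know how much RLinear can gain when its weights are bounded or when the data contain a fixed amount of independent noise. The exact gaps when $T$ is proportional to $L$ also remain open.
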